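# Limits on the efficiency of risk estimation by two-stage simulation optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Simulation; Two-stage simulation optimization; Risk measure; Computing budget allocation; Minimax error exponent

## Abstract

This paper studies how efficiently a simulation budget $T$ can be used to estimate the fraction of $n$ scenarios in which the best of $k$ decisions exceeds a threshold. Outputs are independent and normal with variance $\sigma^2$, and the means are arbitrary. An estimate is allowed a tolerance $\delta>0$ in the threshold and $\varepsilon\in[0,1/2)$ in the fraction. For $\varepsilon=0$, we prove that the smallest worst-case error probability decays in $T$ with exponent exactly $2\delta^2/[\sigma^2(1+\sqrt{nk})^2]$. For general $\varepsilon$, put $d=\lfloor2\varepsilon n\rfloor+1$. We find the exponent exactly when $d\le k$ or $d\ge n/k$, and within a factor $1+2/d$ otherwise. Its limit as $n\to\infty$ has a closed form that changes at $\varepsilon=1/(2k)$. A simple sequential procedure achieves these rates without knowing or estimating variances. In contrast, consider the OCBA-2S procedure run with the true variances and $n,k\ge2$. Its error probability is $\exp(-\Theta(T^{1/k}))$ whenever no mean equals the threshold and some scenario lies below it.

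## 1. Introduction

Many risk assessments must account for the response of an operator who first observes the risk factors. A utility, for example, may have $k$ restoration plans for each of $n$ storm scenarios, with the service level of each plan available only through simulation. Under scenario $\omega_i$ the best achievable performance is

$$Y_i^*=\max_{1\le j\le k}Y(x_{ij};\omega_i),\tag{1}$$

and the quantity to be reported for a threshold $\alpha_0$ is

$$P^*=\frac1n\sum_{i=1}^n\mathbb I_{\{Y_i^*>\alpha_0\}}.\tag{2}$$

Wang, Xu, Hu, & Chen (2022) observed that estimating (2) calls for the indicators only, and not for the solutions of (1). They proposed the sequential procedure OCBA-2S, studied its consistency, and reported large speed-ups in experiments. They gave neither a convergence rate nor a lower bound, so the room for further improvement was unknown.

In ranking and selection, fixed-budget procedures are commonly compared through the exponential decay rate of their error probability. Glynn & Juneja (2004) optimized this rate over static allocations. Sequential procedures can lose exponential decay altogether, through variance estimation (Wu & Zhou, 2018) or through tracking the static optimum (Li & Wan, 2026). Komiyama, Tsuchiya, & Honda (2022) and Degenne (2023) bound the rates of all sequential procedures by variational formulas. As Degenne notes, the best rate is not known precisely for most tasks.

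Threshold comparisons are closer to our problem. For $k=1$, Locatelli, Gutzeit, & Carpentier (2016) determine the exponent for classifying all scenarios up to a constant factor. For $n=1$, Liu et al. (2019) give a budget allocation rule, and Kaufmann, Koolen, & Garivier (2018) and Juneja & Krishnasamy (2019) solve the asymptotic fixed-confidence problem. Degenne (2023) compares fixed-budget procedures for $n=1$ with the static oracle. These works concern individual indicators rather than their average.

The average is the target in nested simulation (Broadie, Du, & Moallemi, 2011; Giles & Haji-Ali, 2019) and in estimating the fraction of biased coins in a population (Lee & Valiant, 2021). Those results have no inner optimization and do not identify an optimal error exponent.

The main contribution of this paper is a lower bound for all sequential procedures, together with a procedure that meets it. We use an indifference zone of half-width $\delta$ around $\alpha_0$ and place no condition on the means. Write the best worst-case exponent under normal outputs as $2\delta^2/(\sigma^2R)$. With no tolerance in the fraction, we show that

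$$R=(1+\sqrt{nk})^2\qquad\text{for all }n,k.$$

With a fixed tolerance $\varepsilon\in(0,1/2)$, letting first $T$ and then $n$ tend to infinity gives

$$R\to\begin{cases}(k+1)\left(1+\dfrac1{2\varepsilon}\right)&\text{if }\varepsilon<\dfrac1{2k},\\[3mm]\left(1+\sqrt{\dfrac k{2\varepsilon}}\right)^2&\text{if }\varepsilon\ge\dfrac1{2k}.\end{cases}\tag{3}$$

To our knowledge, these are the first sharp exponents for this estimation problem. They have two consequences. First, sequential allocation improves the worst-case exponent of static allocation by a factor below four. Second, the observation of Wang et al. (2022) goes one step further: for $n\ge2$, estimating $P^*$ is strictly cheaper than determining the indicators. Separately, we show that the product form of the OCBA-2S score prevents exponential convergence even with known variances.

Section 2 defines the accuracy criterion. Section 3 presents the procedure, and Section 4 proves the upper and lower bounds. Section 5 compares other procedures with the optimum. Section 6 concludes.

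## 2. Problem formulation

An *instance* is an arbitrary real array of means $Y_{ij}=Y(x_{ij};\omega_i)$, $i\le n$, $j\le k$. Put $K=nk$. Each decision has its own stream of independent $N(Y_{ij},\sigma^2)$ outputs, and the streams are independent. We write $\bar Y_{ij}(m)$ for the mean of the first $m$ outputs of a stream.

A *procedure* performs $T$ simulations, choosing each from the earlier results and possibly at random, and returns a number $\hat P$. The number of simulations given to $x_{ij}$ is $m_{ij}$.

No budget can reliably separate a mean from a threshold that is arbitrarily close to it. We therefore fix $\delta>0$ and set

$$n_0=\#\{i:Y_i^*\le\alpha_0-\delta\},\qquad n_1=\#\{i:Y_i^*\ge\alpha_0+\delta\}.$$

Given $\varepsilon\in[0,1/2)$, we call $\hat P$ *accurate* if

$$\frac{n_1}n-\varepsilon\le\hat P\le1-\frac{n_0}n+\varepsilon.\tag{4}$$

Thus a scenario with $|Y_i^*-\alpha_0|<\delta$ may be counted either way. If there is no such scenario, (4) reads $|\hat P-P^*|\le\varepsilon$.

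The minimax error probability is

$$\mathcal E_T=\inf_{\text{procedures}}\ \sup_{\text{instances}}\ \Pr\{\hat P\text{ is not accurate}\}.$$

Let $\underline E$ and $\overline E$ be the lower and upper limits of $-T^{-1}\ln\mathcal E_T$ as $T\to\infty$, with all other parameters fixed. Throughout, we use

$$\Gamma=\frac{2\delta^2}{\sigma^2},\qquad d=\lfloor2\varepsilon n\rfloor+1\le n,$$

$$R=\begin{cases}(1+\sqrt{nk/d})^2&\text{if }d\le k\text{ or }d\ge n/k,\\(k+1)(1+n/d)&\text{if }k<d<n/k.\end{cases}\tag{5}$$

We say that two instances $\mu^0,\mu^1$ *conflict* if $n_0(\mu^0)+n_1(\mu^1)\ge n+d$. No estimate is accurate for both, because (4) would then give $d\le2\varepsilon n$.

## 3. A computing budget allocation procedure that balances evidence

For each decision we record the strongest evidence seen so far against each edge of the indifference zone. With $z_+=\max(z,0)$ and $a_{ij}(0)=b_{ij}(0)=0$, define

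$$a_{ij}(m)=\max_{1\le l\le m}\frac{\sqrt l\,(\bar Y_{ij}(l)-\alpha_0+\delta)_+}{2\delta},\qquad b_{ij}(m)=\max_{1\le l\le m}\frac{\sqrt l\,(\alpha_0+\delta-\bar Y_{ij}(l))_+}{2\delta}.$$

Both are nondecreasing in $m$. Whatever the outputs are, taking $l=m$ gives

$$a_{ij}(m)+b_{ij}(m)\ge\sqrt m.\tag{6}$$

The statement $Y_i^*\le\alpha_0-\delta$ constrains every decision, so evidence against it adds up. The statement $Y_i^*\ge\alpha_0+\delta$ needs only one decision, so the weakest evidence is what counts. Accordingly, let

$$A_i=\sum_{j=1}^ka_{ij}(m_{ij})^2,\qquad B_i=\min_{j}b_{ij}(m_{ij})^2.\tag{7}$$

The procedure simulates the scenario for which $\max(A_i,\rho B_i)$ is smallest, where

$$\rho=\min\{k,\sqrt{nk/d}\}.$$

The final estimate pools evidence across scenarios and does not classify them. Given $V>0$, let $r_0$ be the largest $r\in\{0,\dots,n\}$ such that the $r$ smallest $A_i$ have sum less than $V$. Define $r_1$ in the same way from the $B_i$. These are upper confidence bounds for $n_0$ and $n_1$, and we report

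$$\hat P=\frac{r_1+n-r_0}{2n}.\tag{8}$$

**Algorithm 1** (Balanced evidence allocation).

**INPUT:** scenarios and decisions, $\alpha_0$, $\delta$, $\varepsilon$, and a budget $T>K$.

**INITIALIZE:** set all $m_{ij}$, $A_i$ and $B_i$ to zero.

**LOOP: WHILE** $\sum_{i,j}m_{ij}<T$ **DO**

1. Choose $i$ minimizing $\max(A_i,\rho B_i)$, and then $j$ minimizing $b_{ij}(m_{ij})$. Break ties arbitrarily.
2. Simulate $x_{ij}$ once, increase $m_{ij}$ by one, and update (7).

**END OF LOOP**

**OUTPUT:** the estimate (8) with $V=(T-K)/R$.

The algorithm does not use $\sigma$. Several of its ingredients have precedents. Sampling where the evidence is weakest is the principle of Broadie et al. (2011) and Locatelli et al. (2016). Parallel tests against the two edges of a zone appear in Garivier & Kaufmann (2021). Kaufmann et al. (2018) pool decisions when testing an extreme mean. What yields the sharp constant here is the weight $\rho$ combined with the estimate (8).

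## 4. Analysis of algorithm

We first bound the error of Algorithm 1 and then bound the error of every procedure from below. Let $A_i,B_i$ denote the values at termination, and put

$$\gamma=\min_i\max(A_i,\rho B_i),\qquad A_i'=\min(A_i,\gamma),\qquad B_i'=\min(B_i,\gamma/\rho).$$

Then $\max(A_i',\rho B_i')=\gamma$ for every $i$.

**Lemma 4.1.** *On every sample path of Algorithm 1,*

$$T-K\le\sum_{i=1}^n\left(\sqrt{A_i'}+\sqrt{kB_i'}\right)^2.$$

**Proof 4.1.** All the statistics are nondecreasing in time. Hence, whenever scenario $i$ is chosen, its current index $\max(A_i,\rho B_i)$ is at most $\gamma$. Its current values of $A_i$ and $B_i$ are then at most $A_i'$ and $B_i'$.

Let $l_{ij}=(m_{ij}-1)_+$. When $x_{ij}$ was last chosen, it attained the minimum in (7), so $b_{ij}(l_{ij})^2\le B_i'$. When scenario $i$ was last chosen, each of its decisions had at least $l_{ij}$ outputs, so $\sum_ja_{ij}(l_{ij})^2\le A_i'$. Both bounds are trivial for a decision or scenario that was never chosen. By (6) and the triangle inequality in $\mathbb R^k$,

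$$\Big(\sum_jl_{ij}\Big)^{1/2}\le\sqrt{A_i'}+\sqrt{kB_i'}.$$

Squaring and summing over $i$ proves the claim. $\square$

Lemma 4.1 converts budget into evidence. The next lemma shows that enough evidence excludes one of any two conflicting statements.

**Lemma 4.2.** *Let $I_0,I_1\subseteq\{1,\dots,n\}$ satisfy $|I_0|+|I_1|\ge n+d$. If $\sum_{i\in I_0}A_i'\le v$ and $\sum_{i\in I_1}B_i'\le v$, then*

$$Q:=\sum_{i=1}^n\left(\sqrt{A_i'}+\sqrt{kB_i'}\right)^2\le Rv.$$

**Proof 4.2.** Let $u_i=\min(A_i',\rho B_i')\le\gamma$ and $U=\sum_iu_i$. The $2n$ numbers $A_i',\rho B_i'$ consist of $u_1,\dots,u_n$ and $n$ copies of $\gamma$. Any $n+d$ of them have sum at least $U+d\gamma$. Therefore

$$U+d\gamma\le(1+\rho)v.\tag{9}$$

The quantity $\sqrt{A_i'}+\sqrt{kB_i'}$ equals either $\sqrt{u_i}+\sqrt{k/\rho}\sqrt\gamma$ or $\sqrt\gamma+\sqrt{k/\rho}\sqrt{u_i}$. Since $k/\rho\ge1$, the first is at least as large as the second. The triangle inequality in $\mathbb R^n$ gives

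$$Q\le\left(\sqrt U+\sqrt{nk\gamma/\rho}\right)^2.\tag{10}$$

By the Cauchy–Schwarz inequality and (9),

$$Q\le\Big(1+\frac{nk}{\rho d}\Big)(U+d\gamma)\le\Big(1+\frac{nk}{\rho d}\Big)(1+\rho)v.$$

If $d\ge n/k$, then $\rho=\sqrt{nk/d}$. If $k<d<n/k$, then $\rho=k$. In both cases the right side equals $Rv$.

It remains to treat $d\le k$ with $d<n/k$, where $\rho=k$. We claim that $d\gamma\le kv$. The set $I_0\cap I_1$ has at least $d$ elements. If one of them has $A_i'=\gamma$, then $\gamma\le v$, and the claim follows from $d\le k$. Otherwise all of them have $kB_i'=\gamma$, and the claim follows from $\sum_{I_1}B_i'\le v$.

Put $c=\sqrt{nk/d}>k$, so that $n/c=cd/k$. By (10), (9) and the claim,

$$\begin{aligned}Q&\le(1+c)U+(1+1/c)n\gamma\\&=(1+c)\big[U+d\gamma+(c/k-1)d\gamma\big]\\&\le(1+c)\big[(1+k)+(c-k)\big]v=Rv.\qquad\square\end{aligned}$$

**Proposition 4.3.** *Let $T>K$ and $x=\Gamma(T-K)/R$. On every instance, Algorithm 1 satisfies*

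$$\Pr\{\hat P\text{ is not accurate}\}\le2\big[eT(1+x/K)\big]^Ke^{-x}.\tag{11}$$

**Proof 4.3.** Suppose that $r_0+r_1\ge n+d$. The sets defining $r_0$ and $r_1$ then satisfy the conditions of Lemma 4.2 for some $v<V$. With Lemma 4.1 this gives $T-K\le Rv<RV=T-K$, which is impossible. Hence $r_0+r_1-n\le d-1\le2\varepsilon n$ on every path, and (8) yields

$$\frac{r_1}n-\varepsilon\le\hat P\le1-\frac{r_0}n+\varepsilon.$$

The estimate is therefore accurate unless $n_0>r_0$ or $n_1>r_1$.

If $n_0>r_0$, the $A_i$ of the scenarios with $Y_i^*\le\alpha_0-\delta$ have sum at least $V$. The variables $X_{ij}=\Gamma a_{ij}(T)^2$ of those scenarios then have sum at least $\Gamma V=x$. These variables are computed from the first $T$ outputs of separate streams, so they are independent. Since $Y_{ij}\le\alpha_0-\delta$, for $z\ge0$ we have

$$\Pr\{X_{ij}>z\}\le\sum_{l=1}^T\Pr\{\sqrt l\,(\bar Y_{ij}(l)-Y_{ij})>\sigma\sqrt{2z}\}\le Te^{-z}.$$

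Thus $X_{ij}$ is stochastically smaller than $\ln T$ plus a standard exponential variable, and $\mathbb Ee^{\theta X_{ij}}\le T/(1-\theta)$ for $0<\theta<1$. There are at most $K$ such variables. Markov's inequality with $\theta=x/(x+K)$ gives

$$\Pr\{n_0>r_0\}\le\Big(\frac T{1-\theta}\Big)^Ke^{-\theta x}\le\big[eT(1+x/K)\big]^Ke^{-x}.$$

For the event $n_1>r_1$, fix a best decision $j(i)$ in each scenario with $Y_i^*\ge\alpha_0+\delta$. Then $B_i\le b_{i,j(i)}(T)^2$, and the same argument applies to the lower tails. $\square$

The proof uses only a Gaussian tail bound. Hence (11) also holds for independent sub-Gaussian outputs with unknown and unequal variance proxies at most $\sigma^2$.

We now turn to lower bounds. For a reference instance $\nu$ and budget shares $w_{ij}=m_{ij}/T$, define the *cost* of an instance $\mu$ as

$$c_w(\mu)=\sum_{i,j}w_{ij}\Big(\frac{\nu_{ij}-\mu_{ij}}{2\delta}\Big)^2.$$

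The next lemma is the standard change-of-measure argument (cf. Komiyama et al., 2022; Degenne, 2023), in a form that needs no consistency assumption. It applies to any kind of output.

**Lemma 4.4.** *Fix a procedure, an instance $\nu$, a finite set $\mathcal F$ of instances, and $\lambda>0$. Suppose that, for all shares $w$ and every output that the procedure can produce, the output is wrong for some $\mu\in\mathcal F$ with $c_w(\mu)\le\lambda$. Then, on some instance in $\mathcal F$, the procedure is wrong with probability at least*

$$\frac1{2|\mathcal F|}\exp\Big(-\Gamma\lambda T-2\sqrt{\Gamma\lambda T\ln(2|\mathcal F|)}\Big).$$

**Proof 4.4.** Let $H_\mu$ be the event that the output is wrong for $\mu$ and $c_w(\mu)\le\lambda$. These events cover the sample space, so $\Pr_\nu(H_\mu)\ge1/|\mathcal F|$ for some $\mu$.

Let $\Delta_t$ be the value of $(\nu_{ij}-\mu_{ij})/\sigma$ at the decision simulated in step $t$, and let $\xi_t$ be the standardized noise of that step under $\nu$. The log-likelihood ratio of $\nu$ to $\mu$ is $D+M$, where

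$$D=\tfrac12\sum_t\Delta_t^2=\Gamma Tc_w(\mu),\qquad M=\sum_t\Delta_t\xi_t.$$

Since $\Delta_t$ is determined before step $t$, we have $\mathbb E_\nu e^{\theta M-\theta^2D}=1$ for all $\theta$. Put $\Lambda=\Gamma\lambda T$, $z=2\sqrt{\Lambda\ln(2|\mathcal F|)}$ and $\theta=z/(2\Lambda)$. Markov's inequality gives

$$\Pr\nolimits_\nu\{M>z,\ D\le\Lambda\}\le e^{-z^2/(4\Lambda)}=\frac1{2|\mathcal F|}.$$

Hence $\Pr_\mu(H_\mu)\ge e^{-\Lambda-z}\Pr_\nu(H_\mu\cap\{M\le z\})\ge e^{-\Lambda-z}/(2|\mathcal F|)$. $\square$

We apply Lemma 4.4 to reference instances in which all decisions of scenario $i$ have mean $\alpha_0+(2q_i-1)\delta$, with $q_i\in[0,1]$. Let $w_i=\sum_jw_{ij}$. A scenario can be modified in two ways.

- *Lowering* sets all its means to $\alpha_0-\delta$. This costs $w_iq_i^2$.
- *Raising* sets the mean of its least simulated decision to $\alpha_0+\delta$. This costs at most $w_i(1-q_i)^2/k$.

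All the resulting instances lie in a fixed set $\mathcal F$ of size at most $(k+2)^n$. To prove $\overline E\le\Gamma\lambda$, it suffices to find, for every $w$, two conflicting instances of this form that each cost at most $\lambda$.

**Lemma 4.5.** *For all $n$, $k$ and $\varepsilon$, we have $\overline E\le\Gamma/(1+\sqrt{nk/d})^2$.*

**Proof 4.5.** Take every $q_i$ equal to $q=1/(1+\sqrt{nk/d})$. Lowering all scenarios costs $q^2$. Raising the $d$ least simulated scenarios costs at most $d(1-q)^2/(nk)=q^2$. The two instances conflict. $\square$

For small tolerances, a population with two kinds of scenarios can be harder. It forces the procedure to divide its budget between errors in the two directions.

**Lemma 4.6.** *Let $\eta=(d+2)/n$, $p\in[0,1/2)$, $h=p^2/(1-p)^2$ and $\pi\in(0,1)$. If $0\le\eta-h\le1-\eta$, then $\overline E\le\Gamma\max(\lambda_0,\lambda_1)$, where*

$$\lambda_0=(1-p)^2\big[h+(\eta-h)\pi\big],\qquad\lambda_1=\frac{(1-p)^2}k\big[h+(\eta-h)(1-\pi)\big].$$

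**Proof 4.6.** Take $n_+=\lceil n\pi\rceil$ high scenarios with $q_i=1-p$, and $n_-=n-n_+$ low scenarios with $q_i=p$. Given $w$, let $y$ be the total share of the high scenarios. Define

$$g_+=\min\Big\{1,\ h+(\eta-h)\frac\pi y\Big\},\qquad g_-=\min\Big\{1,\ h+(\eta-h)\frac{1-\pi}{1-y}\Big\},$$

with the value 1 when a denominator vanishes.

Form $\mu^0$ by lowering all low scenarios and the $\lfloor n_+g_+\rfloor$ least simulated high ones. The latter have total share at most $yg_+$, so

$$c_w(\mu^0)\le p^2(1-y)+(1-p)^2yg_+\le\lambda_0.$$

Form $\mu^1$ by raising all high scenarios and the $\lfloor n_-g_-\rfloor$ least simulated low ones. In the same way,

$$c_w(\mu^1)\le\frac{p^2y+(1-p)^2(1-y)g_-}k\le\lambda_1.$$

We next show that

$$\pi g_++(1-\pi)g_-\ge\eta.\tag{12}$$

If $g_+<1$ and $g_-<1$, this follows from $\pi^2/y+(1-\pi)^2/(1-y)\ge1$. If $g_+=1$, we use $g_-\ge\eta-(\eta-h)\pi$. The left side of (12) is then at least

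$$\eta+\pi\big[(1-\eta)-(\eta-h)(1-\pi)\big]\ge\eta.$$

The case $g_-=1$ is symmetric.

Since $n_+\ge n\pi$ and $n_-\ge n(1-\pi)-1$, (12) gives $n_+g_++n_-g_-\ge n\eta-1=d+1$. The integer $\lfloor n_+g_+\rfloor+\lfloor n_-g_-\rfloor$ therefore exceeds $d-1$. Hence $n_0(\mu^0)+n_1(\mu^1)\ge n+d$, and the two instances conflict. $\square$

We can now state the main result.

**Theorem 4.7.** *Under the model of Section 2, the following hold.*

*(1) If $d\le k$ or $d\ge n/k$, and in particular if $\varepsilon=0$, then*

$$\underline E=\overline E=\frac\Gamma{(1+\sqrt{nk/d})^2}.$$

*(2) If $k<d<n/k$, then*

$$\frac\Gamma{(k+1)(1+n/d)}\le\underline E\le\overline E\le\frac\Gamma{(k+1)(1+n/(d+2))}.$$

*(3) For fixed $k$ and $\varepsilon\in(0,1/2)$, both $\Gamma/\underline E$ and $\Gamma/\overline E$ converge to the limit in (3) as $n\to\infty$.*

*In every case, the worst-case exponent of Algorithm 1 is at least $\Gamma/R$.*

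**Proof 4.7.** Proposition 4.3 gives the last assertion, and hence $\underline E\ge\Gamma/R$. Lemma 4.5 then completes part (1).

For the upper bound in part (2), put $\eta=(d+2)/n$. If $k\eta\ge1$, Lemma 4.5 suffices, because $d<n/k$ implies

$$(1+\sqrt{nk/d})^2>(k+1)^2\ge(k+1)(1+1/\eta).$$

If $k\eta<1$, apply Lemma 4.6 with

$$p=\frac\eta{1+\eta},\qquad h=\eta^2,\qquad\pi=\frac{1-k\eta}{(k+1)(1-\eta)}.$$

Its conditions hold, since $\eta-h=\eta(1-\eta)$ and $0<\pi\le1/(k+1)$. Using $(1-\eta)(1-\pi)=(k-\eta)/(k+1)$, we obtain

$$\lambda_0=\frac\eta{(1+\eta)^2}\Big[\eta+\frac{1-k\eta}{k+1}\Big],\qquad\lambda_1=\frac\eta{k(1+\eta)^2}\Big[\eta+\frac{k-\eta}{k+1}\Big].$$

Both equal $\eta/[(k+1)(1+\eta)]$, which proves part (2).

Finally, $d/n\to2\varepsilon$ as $n\to\infty$. If $2k\varepsilon\ge1$, part (1) applies for every $n$. Otherwise part (2) applies for all large $n$. This proves part (3). $\square$

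These constructions place means inside the indifference zone. When $1\ll d\ll n$, excluding such instances would help very little.

**Corollary 4.8.** *Suppose that $2(d+2)\le n$, and consider only instances with $|Y_i^*-\alpha_0|\ge\delta$ for all $i$. For the event $|\hat P-P^*|>\varepsilon$, no procedure has a worst-case exponent larger than $(1+2/d)(1+d/n)$ times that of Algorithm 1.*

**Proof 4.8.** Take $p=0$ and $\pi=1/(k+1)$ in Lemma 4.6. Every instance in its proof then has all means in $\{\alpha_0-\delta,\alpha_0+\delta\}$. The resulting bound on the exponent is $\Gamma(d+2)/[(k+1)n]$. By the Cauchy–Schwarz inequality, $R\le(k+1)(1+n/d)$ in both cases of (5). Dividing the bound by $\Gamma/R$ proves the claim. $\square$

## 5. Comparison with other procedures

The comparisons in this section are analytical. No simulation experiments are reported.

### 5.1. Static allocation

A static procedure fixes all $m_{ij}$ in advance and may use any estimator.

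**Proposition 5.1.** *The best worst-case exponent of a static procedure is $\Gamma d/(4nk)$.*

**Proof 5.1.** Choose the least simulated decision in each of the $d$ least simulated scenarios. Their total share is at most $d/(nk)$. Let $\nu$ give these decisions mean $\alpha_0$, and all others mean $\alpha_0-\delta$. Moving the chosen means all down by $\delta$, or all up by $\delta$, gives two conflicting instances of cost at most $d/(4nk)$. Lemma 4.4 gives the upper bound on the exponent.

Conversely, simulate every decision $m=\lfloor T/K\rfloor$ times and use (8) with $V=dm/4$. By (6), $A_i+B_i\ge m/2$ for all $i$. If $r_0+r_1\ge n+d$, the sets defining $r_0$ and $r_1$ share at least $d$ scenarios. This would give $2V>dm/2$, which is false. The rest of Proof 4.3 applies with $x=\Gamma V$. $\square$

The best worst-case speed-up of sequential over static allocation is the ratio of the two exponents. By Lemma 4.5 it is always below four. For $\varepsilon=0$ it tends to four as $nk\to\infty$. If instead $n\to\infty$ and then $\varepsilon\to0$, it tends to $4k/(k+1)$.

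Table 1 evaluates this ratio at the problem sizes used by Wang et al. (2022). Their larger reported speed-ups concern the bias on particular instances at finite budgets, so the two sets of figures do not contradict each other.

**Table 1.** Best worst-case speed-up over static allocation, from Theorem 4.7.

| $n$ | $k$ | $\varepsilon=0$ | $\varepsilon=0.05$ |
|---|---|---|---|
| 500 | 20 | 3.92 | 3.48 |
| 500 | 4 | 3.83 | between 2.90 and 3.01 |
| 512 | 6 | 3.86 | between 3.11 and 3.23 |

### 5.2. Determining every indicator

Suppose that a procedure must report an indicator for each scenario. It is wrong if it misreports any scenario with $|Y_i^*-\alpha_0|\ge\delta$.

**Proposition 5.2.** *The worst-case exponent of any such procedure is at most $\Gamma/(\sqrt n+\sqrt{nk})^2$.*

**Proof 5.2.** Take every $q_i$ equal to $q=1/(1+\sqrt k)$. The least simulated scenario can be either lowered or raised at cost at most $q^2/n$. One of these changes makes its reported indicator wrong. Now apply Lemma 4.4. $\square$

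For $n\ge2$, this is strictly below the exponent $\Gamma/(1+\sqrt{nk})^2$ for estimating $P^*$ with $\varepsilon=0$.

### 5.3. OCBA-2S

We give OCBA-2S the true variance, so the effect below is separate from the one found by Wu & Zhou (2018). Let $W_{ij}(m)=m(\bar Y_{ij}(m)-\alpha_0)/\sigma$, and write

$$W_{ij}=W_{ij}(m_{ij}),\qquad s_{ij}=(1+W_{ij}^2)^{-1},\qquad J_i=\{j:W_{ij}>0\}.$$

After a fixed number $m_0\ge1$ of initial simulations per decision, OCBA-2S always simulates a decision with the largest score

$$RPSC_{ij}=\begin{cases}s_{ij}&\text{if }J_i=\emptyset,\\[1mm]\dfrac{s_{ij}}{\sum_{l\in J_i}s_{il}}\displaystyle\prod_{l\in J_i}s_{il}&\text{if }j\in J_i,\\[1mm]0&\text{otherwise.}\end{cases}$$

It returns the fraction $\hat P$ of scenarios with $J_i\ne\emptyset$. Because of the product, $k$ positive sums of order $T^{1/k}$ count as much as one sum of order $T$.

**Theorem 5.3.** *Let $n,k\ge2$. Fix an instance with $P^*<1$ and with no mean equal to $\alpha_0$. There are constants $c_1,c_2>0$ such that OCBA-2S with known variance satisfies, for all large $T$,*

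$$\exp(-c_1T^{1/k})\le\Pr\{\hat P\ne P^*\}\le\exp(-c_2T^{1/k}).$$

*The lower bound also holds for $\Pr\{\hat P\ge1-1/n\}$.*

**Proof 5.3.** *Lower bound.* Number the scenarios so that $Y_1^*<\alpha_0$. Impose three conditions on the streams of scenario $n$.

- If $Y_n^*>\alpha_0$, one fixed best decision has $W_{nj}(m)>0$ for all $m\ge1$.
- Every other decision has $W_{nj}(m_0)\le0$.
- $|W_{nj}(m)|\le Cm$ for all $j$ and $m$.

A random walk with positive drift stays positive with positive probability. By the strong law of large numbers, the probability of the third condition tends to one as $C\to\infty$. For a large fixed $C$, the three conditions therefore hold with a positive probability that does not depend on $T$.

Under these conditions $|J_n|\le1$ at all times after the initial stage, since only members of a nonempty $J_n$ can be simulated. Scenario $n$ thus always has a score of at least $(1+C^2T^2)^{-1}$.

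Let $L=\lceil(CT)^{1/k}\rceil$, with $T$ so large that $L\ge m_0$. Require also that the first $L$ outputs of every decision in scenarios $1,\dots,n-1$ be at least $\alpha_0+\sigma$. By independence, all the conditions hold together with probability at least $\exp(-c_1T^{1/k})$.

Suppose that some decision in these scenarios is chosen for an $(L+1)$th simulation, and consider the first such moment. All $k$ sums of its scenario are positive. The chosen decision has the smallest of them, and its sum is at least $L$. Its score is therefore at most

$$(1+L^2)^{-k}<(1+C^2T^2)^{-1},$$

so it cannot have been chosen. Consequently scenarios $1,\dots,n-1$ are all counted at termination. Scenario $n$ is also counted if $Y_n^*>\alpha_0$. Hence $\hat P>P^*$ and $\hat P\ge1-1/n$.

*Upper bound.* Put $\beta_{ij}=(Y_{ij}-\alpha_0)/\sigma$, and let $\underline\beta$ and $\overline\beta$ be the smallest and largest of the $|\beta_{ij}|$. Now let $L=\tau T^{1/k}$, for a constant $\tau>0$ chosen below. Let $G$ be the event that

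$$|W_{ij}(m)-m\beta_{ij}|\le\tfrac12\underline\beta\max(m,L)\quad\text{for all }i,j,m.$$

For large $T$, a union bound gives

$$\Pr(G^c)\le2K\sum_{m\ge1}e^{-\underline\beta^2\max(m,L)/8}\le e^{-\underline\beta^2L/16}.$$

On $G$, a sum with $m\ge L$ has the correct sign and absolute value at least $\underline\beta m/2$. A sum with $m<L$ has absolute value below $2\overline\beta L$. So once a sum reaches absolute value $2\overline\beta L$, its sign is correct from then on.

Some decision receives at least $T/K$ simulations. On $G$ and for large $T$, its score when it is last chosen is at most $C'T^{-2}$, where $C'$ does not depend on $\tau$. At that moment every score is at most $C'T^{-2}$. Consider any scenario $i$.

- If $J_i=\emptyset$, then $1+W_{ij}^2\ge T^2/C'$ for all $j$.
- If $J_i\ne\emptyset$, its largest score is at least $k^{-1}(1+\max_{j\in J_i}W_{ij}^2)^{-k}$. Some positive sum therefore has $1+W_{ij}^2\ge(T^2/(kC'))^{1/k}$.

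For small enough $\tau$ and large $T$, the sums just identified exceed $2\overline\beta L$ in absolute value. Their signs are then permanently correct, and they determine the indicator of scenario $i$. Thus $\hat P=P^*$ on $G$. $\square$

If all means are at most $\alpha_0-\delta$, an estimate of at least $1-1/n$ violates (4) for every $\varepsilon<1/2$. OCBA-2S with known variance therefore has worst-case exponent zero, and its bias on such an instance is $\exp(-\Theta(T^{1/k}))$. Equal allocation converges exponentially on the same instance and eventually overtakes it.

## 6. Conclusions

For finitely many scenarios and normal outputs, we have determined the best worst-case error exponent for estimating an exceedance probability with an inner optimization. The result is exact when $d\le k$ or $d\ge n/k$, and in the limit of many scenarios with a fixed positive tolerance. In the remaining cases, the two bounds differ by a factor of at most $1+2/d$. These rates are achieved by pooling evidence across scenarios without classifying them.

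Several questions remain. One is to close the factor $1+2/d$. Another concerns moderate budgets: the prefactor in (11) is large when $nk$ is large, so our results do not rank the procedures there. It would also be useful to find the corresponding constants for unequal scenario probabilities, for value-at-risk, and for conditional value-at-risk.
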